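# The Optimal Competitive Ratio for Delay Minimization Over Layered Energy Harvesting Networks With Large Finite Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source has to deliver $B$ nats in minimum time over a directed acyclic graph (DAG) of identical orthogonal Gaussian links. The nodes are powered by arbitrary energy arrivals, known causally to a central controller. With infinite batteries, the optimal competitive ratio is known to be $2$. We study finite batteries, give the online and offline algorithms the same batteries, and allow network coding in a fluid model. The answer is governed by the *funnel width* $\omega$, the largest size of a minimal edge cut between the source and a relay.

For every layered network with $n$ nodes and $\omega\ge2$, and all finite batteries of size at least $\mathrm{poly}(n)B$, the optimal competitive ratio is exactly $1+\omega$. For $\omega=1$ it tends to $2$ as the batteries grow. The upper bounds hold on every DAG. Thus the infinite-battery model is in general not the limit of the finite-battery one. With equal batteries, a finite ratio is possible if and only if a battery holds more than the minimum energy needed to send the message over one link. Coding is essential: on a six-node network, relays that only copy and forward have an infinite ratio for all finite batteries.

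## I. Introduction

An energy harvesting (EH) node has to decide how fast to spend its energy without knowing when more will arrive. If it spends quickly, it uses the energy inefficiently. If it waits, it loses time, and when its battery is full it also loses the energy that arrives next. The first two effects are well understood in the worst case. This paper is about the third.

We consider the *delay-minimization* problem of Vaze and Pillai [1]. A source sends a message of known size to a destination over a DAG of EH nodes, and the cost is the time at which the message is received. An online algorithm is judged by its competitive ratio, the worst-case ratio of its cost to that of the optimal offline algorithm, which knows all arrivals in advance.

In prior work, the offline problem for one link was solved in [2], and with a finite battery in [3]. With an infinite battery, a $2$-competitive online algorithm for one link was given in [4], and $2$ was shown to be optimal in [5]. Extensions to harvesting receivers and to data arrivals appear in [6], [7]. The ratio $2+\delta$ was obtained for every DAG in [1] by a *lazy* algorithm, which stores all energy until the message can be sent quickly enough. That algorithm relies on the assumption that no battery ever overflows.

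For finite batteries, [6] argues that the worst-case ratio is unbounded, and therefore turns to random arrivals with a known distribution. Other online guarantees concern the throughput of one link, with i.i.d. arrivals and a finite battery [8], or with arbitrary arrivals over a fixed number of slots [9]. We know of no earlier bounded competitive ratio for delay minimization that allows overflow and arbitrary arrivals, even on one link.

We show that the ratio is bounded once every battery can hold the energy for one message, and we determine it for layered networks with large batteries. To see where the answer comes from, suppose that the offline algorithm finishes at time $T$, with a large average rate $\rho=B/T$. A node whose battery is refilled at unpredictable instants cannot match the offline rate. Its unavoidable loss turns out to be about $\ln\rho$ nats per unit time on each edge. On the other hand, a stored charge of order $B$, spent over a time of order $T$, supports a rate of about $\ln\rho$. So the loss on one edge can be repaid from storage in an extra time $T$. If the losses of $\omega$ edges have to be repaid through one edge, the extra time is $\omega T$. Making the batteries larger by a fixed factor does not change this balance.

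Our contributions are as follows. Throughout, links are orthogonal with the Shannon rate, control is centralized, and network coding is allowed unless stated otherwise.

- On every DAG with batteries of size at least $\mathrm{poly}(n)B$, we give a deterministic algorithm with ratio $1+\omega$ if $\omega\ge2$. If $\omega=1$, its ratio is $2+\delta$ with batteries of size $\mathrm{poly}(n)B/\delta$ (Theorem 1).
- On every layered network, with any finite batteries, no online algorithm has ratio below $1+\omega$, even with randomization (Theorems 2 and 3). This bound uses inputs with arbitrarily large $\rho$.
- On every DAG with equal batteries $C$, the optimal ratio is finite if and only if $C>B$, in units where $B$ is also the minimum energy of the message (Theorem 4).
- On layered networks with $\omega\ge2$, if $\rho\le R$ and $C=BR^\gamma$ with $0<\gamma\le\omega-1$, the optimal ratio tends to $1+\omega/(1+\gamma)$ as $R\to\infty$ (Theorem 5). Hence $\omega-1$ is the exponent of battery size at which the ratio $2$ of [1] is recovered.
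- Without coding at the relays, there is a six-node network on which a bounded ratio requires batteries exponential in $R$ (Theorem 6). With coding, batteries independent of $R$ suffice.

Section II describes the model. Section III gives the algorithm and Section IV the matching lower bound. Section V studies the battery size, Section VI shows that coding is needed, and Section VII concludes.

## II. System Model and Objectives

Let $G=(V,E)$ be a DAG without parallel edges, with source $s$, destination $d$, $n$ nodes and maximum out-degree $\Delta$. Every node lies on a path from $s$ to $d$. Nodes other than $s$ and $d$ are *relays*. Let $I_u$ and $O_u$ be the sets of edges entering and leaving $u$, and let $\partial S$ be the set of edges leaving a node set $S$. The network is *layered* if $V$ is partitioned into layers, the first being $\{s\}$ and the last $\{d\}$, and every edge goes from one layer to the next.

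As in [1], nodes are full-duplex, data buffers are unlimited, and edges do not interfere. Power $P_e(t)$ on edge $e$ gives the rate
$$r_e(t)=\ln(1+P_e(t)).$$
We measure data in nats. Then the message size $B$ is also the infimum of the energy needed to send the message over one edge.

Each node $u\ne d$ has a battery of finite size $C_u$, initially empty. The smallest and largest sizes are $C_{\min}$ and $C_{\max}$. The battery level $b_u(t)$ decreases at rate $P_u(t)=\sum_{e\in O_u}P_e(t)$ and must stay nonnegative. An arrival raises the level by the amount harvested, up to $C_u$, and any excess overflows. An input $\sigma$ is an arbitrary finite list of arrivals. The energy that arrives at $u$ during $[0,t]$, including any overflow, is $A_u(t)$.

A *routing schedule* of length $T$ is a choice of powers that respects the batteries and satisfies
$$\sum_{e\in I_v}\int_0^t r_e\ \ge\ \sum_{e\in O_v}\int_0^t r_e\quad\text{for all relays }v\text{ and }t\le T, \tag{1}$$
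$$\sum_{e\in O_s}\int_0^T r_e=\sum_{e\in I_d}\int_0^T r_e=B. \tag{2}$$
The totals $g_e=\int_0^Tr_e$ then form a flow of value $B$ from $s$ to $d$. Since $G$ is acyclic, at most $B$ leaves any node.

Let $T_{\rm off}(\sigma)$ be the least length of a routing schedule. We consider only inputs for which it is finite. Averaging the rates between consecutive arrivals preserves (1) and (2) and uses no more energy. So feasibility for a given $T$ is a finite convex program, and the minimum is attained by compactness. Feasibility depends only on the arrivals before $T$. Hence an online algorithm can recognize the instant $T_{\rm off}$ when it comes.

**Definition 1.** A *timed cut* on $[0,T]$ is a nondecreasing family $(S_t)_{0\le t\le T}$ with $s\in S_t\subseteq V\setminus\{d\}$. Its capacity is $\int_0^T\sum_{e\in\partial S_t}r_e(t)\,dt$.

**Lemma 1.** Under a routing schedule of length $T$, every timed cut on $[0,T]$ has capacity at least $B$.

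*Proof.* Let $\theta_v$ be the time at which $v$ joins $S_t$, with $\theta_v=T$ if it never does. Add (1), taken at $t=\theta_v$ for each relay $v$, to the equation for $d$ in (2). This gives
$$B\le\sum_{e=(u,v)}\Big(\int_0^{\theta_v}r_e-\int_0^{\theta_u}r_e\Big).$$
The capacity is the sum of the positive parts of these terms. ∎

An online algorithm $\mathcal A$ knows $G$, $B$ and the battery sizes, and it sees all arrivals causally. It chooses the powers, possibly at random, independently of the message contents. Nodes may send coded data. Accordingly, the completion time $T_{\mathcal A}(\sigma)$ is the infimum of the times $T$ at which every timed cut on $[0,T]$ has capacity at least $B$.

This is the fluid form of a standard fact. Timed cuts are the finite cuts of the time-expanded network, and no code delivers more than the minimum cut [10]. Conversely, if the packet transmission times are independent of the coding coefficients, random linear network coding attains the minimum cut of the time-expanded network with high probability, without knowing the future [11, Theorem IV.7]. Rounding to packets changes a timed cut by at most $|E|$ packets. We neglect packet granularity, headers and decoding delay.

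**Remark 1.** Coding does not help the offline algorithm. If all timed cuts have capacity at least $B$, average the rates between arrivals and apply the max-flow min-cut theorem to the finite time-expanded network. The result is a routing schedule of the same length.

The competitive ratio of $\mathcal A$ is $\sup_\sigma \mathbb E[T_{\mathcal A}(\sigma)]/T_{\rm off}(\sigma)$. Its infimum over online algorithms is $\mu^\star$. We write $\mu^\star_R$ for the same quantity when only inputs with $B/T_{\rm off}\le R$ are allowed.

**Definition 2.** A *funnel* with apex $x$ is a pair of disjoint sets $S,D\subseteq V\setminus\{d\}$, with $s\in S$ and $x\in D$, such that

- every node of $S$ is reachable from $s$ inside $S$, and
- every node of $D$ can reach $x$ inside $D$.

Its size is the number of edges from $S$ to $D$. The *funnel width* $\omega$ is the largest size of a funnel. If $G$ is a single edge, we set $\omega=1$.

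Equivalently, $\omega$ is the largest size of an inclusion-minimal edge cut between $s$ and a relay. A line has $\omega=1$, as does a union of disjoint paths from $s$ to $d$. If $w$ disjoint two-hop paths from $s$ meet at a relay that feeds $d$, then $\omega=w$. The running example of [1], with two fully connected layers of two relays, has $\omega=2$.

## III. Online Algorithm and Competitive Ratio

The algorithm keeps the lazy idea of [1], which is to wait until about $T_{\rm off}$ and then send a static flow. What is new is that nodes with enough energy spend part of it while waiting, and that the static flow is truncated so that it fits in the batteries.

There are two parameters, a threshold $K\in[B,C_{\min}]$ and a fraction $\eta\in(0,1/4]$. Put $M=\max\{K,\,2\Delta B/\eta\}$. For each node $u$ define
$$a_0=K,\qquad Q_i=\min\{a_i,C_u\},\qquad a_{i+1}=a_i+Q_i .$$
Node $u$ is *dormant* while $A_u(t)<K$, and *active* afterwards. It is in *stage* $i$ while $a_i\le A_u(t)<a_{i+1}$. If that stage began at time $t_i$, let
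$$Y_u(t)=\frac{Q_i}{t-t_i}.$$
This is the power that would have used up $Q_i$ if the stage were to end now. For $t<B$ we have $Y_u(t)\ge1$, because $Q_i\ge B$.

---

**Algorithm HedgedLazy**

**Phase I** (until $T=T_{\rm off}$). At each time $t<B$, every active node $u$ uses on each outgoing edge the power
$$P_e(t)=\frac{\eta}{2\Delta}\cdot\frac tB\cdot Y_u(t)^{1-t/B}. \tag{3}$$
Dormant nodes are silent, and so are all nodes at times $t\ge B$.

**Phase II** (from time $T$). Find an optimal offline routing schedule, with powers $P^*_e$, rates $r^*_e$ and totals $g_e$. Set
$$\Lambda=\omega T\Big(5+\ln^+\frac{nM}{T}\Big),\qquad c_e=\min\{g_e,\Lambda\},$$
where $\ln^+=\max\{\ln,0\}$. Choose the least $\tau$ such that every node $u$ satisfies
$$\Phi_u(\tau):=\sum_{e\in O_u}\tau\big(\exp(c_e/\tau)-1\big)\le b_u(T).$$
Use the constant rate $c_e/\tau$ on each edge $e$ during $[T,T+\tau]$.

---

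In both phases, nodes send random linear combinations of the data they hold.

**Theorem 1.** On every DAG, HedgedLazy with suitable $K$ and $\eta$ has the following competitive ratio.

1. If $\omega\ge2$ and $C_{\min}\ge10^4\,\omega n\Delta^2B$, it is at most $1+\omega$.
2. If $\omega=1$, $0<\delta\le1$ and $C_{\min}\ge10^4\,n\Delta^2B/\delta$, it is at most $2+\delta$.

The proof takes five lemmas. Lemmas 2 and 3 analyze Phase I at a single node. Lemma 4 shows that Phase II completes the message, and Lemmas 5 and 6 bound its duration.

**Lemma 2.** Phase I respects the batteries. Up to and including time $T$, a dormant node has $b_u(t)=A_u(t)$, and an active node has
$$b_u(t)\ge(1-2\eta)\min\{A_u(t),C_u\}.$$

*Proof.* A dormant node neither spends nor overflows.

Consider stage $i$ with $t_i<B$, and write $z=t-t_i$ and $\beta=t_i/B$. Since $Y_u\ge1$,
$$\frac tB\,Y_u^{1-t/B}\le\beta\Big(\frac{Q_i}{z}\Big)^{1-\beta}+\frac{Q_i}{B}.$$
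As $B\le Q_i$, each term on the right has integral at most $Q_i$ over $0<z<B$. So the node spends at most $\eta Q_i$ in stage $i$.

Now let $t$ be in stage $i$. If there has been no overflow, the node has spent at most $\eta a_{i+1}\le2\eta A_u(t)$, and the claim follows.

Otherwise, let $t'\le t$ be the time of the last overflow. Then $A_u(t')>C_u\ge K$, so $t'$ lies in some stage $j$. The energy spent since $t'$ is at most
$$\eta(a_{i+1}-a_j)\le\eta\big(A_u(t)-A_u(t')+2C_u\big).$$
The battery was full at $t'$, and all later arrivals were stored. Hence $b_u(t)\ge(1-2\eta)C_u$. ∎

We will twice use the inequality
$$\ln(1+p)\le\ln y+p/y\qquad(p\ge0,\ y\ge1), \tag{4}$$
which follows from $1+p\le y(1+p/y)$.

**Lemma 3.** Suppose $T<B$. There are functions $\xi_e\ge0$ with $\sum_e\int_0^T\xi_e\le3T$ such that, for every edge $e$ and almost every $t<T$,
$$\Big(1-\frac TB\Big)r^*_e(t)\le r_e(t)+\ln\frac{nM}{t}+\xi_e(t). \tag{5}$$

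*Proof.* Let $y_u(t)=nK/T$ while $u$ is dormant and $y_u(t)=nY_u(t)$ while it is active. In both cases $y_u\ge1$. For $e\in O_u$ put $\xi_e=P^*_e/y_u$.

If $u$ is dormant, (5) follows from (4), since $K/T\le M/t$. If $u$ is active, (4) and (3) give, respectively,
$$\Big(1-\frac tB\Big)r_e^*\le\Big(1-\frac tB\Big)\ln Y_u+\ln n+\xi_e,$$
$$r_e\ge\ln P_e\ge\Big(1-\frac tB\Big)\ln Y_u-\ln\frac Mt .$$
Together these imply (5).

It remains to bound the integrals. While $u$ is dormant, the offline schedule spends at most $K$ there. This period contributes at most $T/n$ to $\int P_u^*/y_u$.

During stage $i$ the offline schedule spends at most $2Q_i$ at $u$. Indeed, if $Q_i=a_i$, less than $2a_i$ has arrived in total. If $Q_i=C_u$, it starts the stage with at most $C_u$ and receives less than $C_u$ during the rest of it. If the stage occupies a length $\lambda$ of $[0,T]$, then $1/y_u\le\lambda/(nQ_i)$ there, so the stage contributes at most $2\lambda/n$.

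Each node therefore contributes at most $3T/n$. ∎

The next lemma passes from edges to the network. The losses in (5) may occur anywhere in the graph, and we charge them to the edges that are truncated in Phase II.

**Lemma 4.** If Phase II finds a feasible $\tau$, then HedgedLazy finishes by time $T+\tau$.

*Proof.* Let $(S_t)$ be a timed cut on $[0,T+\tau]$, and let $X$ be the part of its capacity from $[0,T]$. Among the sets $S_t$ with $t\ge T$, choose $W$ to minimize $\sum_{e\in\partial W}c_e$. Then $S_t\subseteq W$ for all $t\le T$.

Call an edge of $\partial W$ *heavy* if $g_e>\Lambda$, and *light* otherwise. Let $q$ be the number of heavy edges, and let $g^0$ be the sum of $g_e$ over the light ones. The capacity of the timed cut is at least $X+g^0+q\Lambda$. We show that this is at least $B$.

If $q=0$, then $g^0\ge B$, because $g$ is a flow of value $B$. So assume $q\ge1$. Then $5T\le\Lambda<B$, and Lemma 3 applies.

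*A timed cut for the offline schedule.* For $t\le T$, let $D_t$ be the set of nodes of $W\setminus S_t$ that can reach the tail of a heavy edge inside $W\setminus S_t$. Paths of length zero are allowed. Let $S'_t$ be the set of nodes reachable from $s$ inside $W\setminus D_t$. As $t$ grows, $D_t$ shrinks, so $(S'_t)$ is a timed cut on $[0,T]$.

Let $F_t$ be $\partial S'_t$ with the light edges removed. We claim that
$$F_t\subseteq\partial S_t\qquad\text{and}\qquad|F_t|\le q\omega. \tag{6}$$

Take $(u,v)\in F_t$. Either $v\notin W$, and then the edge is heavy, or $v\in D_t$. In both cases $v\notin S_t$. Also $u\in S_t$, since otherwise $u$ would belong to $D_t$. This proves the inclusion.

For the count, charge a heavy edge of $F_t$ to itself. Charge any other $(u,v)\in F_t$ to a heavy edge whose tail $v$ can reach inside $W\setminus S_t$. Consider a heavy edge with tail $x$.

- If $x\in S_t$, the edge can be charged only by itself.
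- If $x\notin S_t$, the edge is not in $F_t$. Every edge charged to it goes from $S'_t$ to the set of nodes that reach $x$ inside $W\setminus S_t$. That set lies in $D_t$, so it is disjoint from $S'_t$, and the two sets form a funnel with apex $x$. There are at most $\omega$ such edges.

This proves (6).

*Comparing the two cuts.* Lemma 1, applied to $(S'_t)$, gives
$$B\le g^0+\int_0^T\sum_{e\in F_t}r_e^*(t)\,dt .$$
Multiply by $1-T/B$, and apply (5) and (6). Since $\ln(nM/t)\ge0$ for $t\le T$,
$$B-T\le g^0+X+q\omega\int_0^T\ln\frac{nM}{t}\,dt+3T .$$
The integral equals $T(1+\ln(nM/T))$, and $4T\le4q\omega T$. Hence $B\le g^0+X+q\Lambda$. ∎

**Lemma 5.** For every node $u$, every $\alpha\ge1$ and every $\tau>0$:

(a) $\Phi_u(\alpha T)\le A_u(T)$;

(b) $\Phi_u(\alpha T)\le A_u(T)/\alpha+(1-1/\alpha)B$;

(c) $\Phi_u(\tau)\le B\exp(\min\{B,\Lambda\}/\tau)$;

(d) $\Phi_u(\tau)\le\Delta\tau\exp(\Lambda/\tau)$.

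*Proof.* By Jensen's inequality, $\Phi_u(T)$ is at most the energy that the offline schedule spends at $u$, which is at most $A_u(T)$. Since $\Phi_u$ is nonincreasing, (a) follows.

Comparing power series shows that, for $y\ge0$,
$$\alpha\big(\exp(y/\alpha)-1\big)\le\frac{\exp(y)-1}{\alpha}+\Big(1-\frac1\alpha\Big)y .$$
Take $y=c_e/T$, multiply by $T$, and sum over $O_u$, using $\sum_{e\in O_u}c_e\le B$. This gives (b).

Part (c) follows from $\exp(y)-1\le y\exp(y)$, and (d) from $c_e\le\Lambda$. ∎

**Lemma 6.** Let $\alpha>1$, and set
$$K=2B,\qquad\eta=\frac{\alpha-1}{4\alpha},\qquad H=\frac{1200\,\alpha n\Delta}{\alpha-1}.$$
Consider an input with $\rho=B/T_{\rm off}$. Suppose that $C_{\min}\ge6B$ and, in case $\rho>1$, that
$$C_{\min}\ge2\alpha\Delta\,H^{\omega/\alpha}\rho^{\,\omega/\alpha-1}B. \tag{7}$$
Then HedgedLazy finishes by time $(1+\alpha)T_{\rm off}$.

*Proof.* By Lemma 4, it suffices to show that $\Phi_u(\alpha T)\le b_u(T)$ at every node. For a dormant node this follows from Lemmas 2 and 5(a).

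If $u$ is active and $A_u(T)\le C_u$, then $B\le A_u(T)/2$. Lemmas 5(b) and 2 give
$$\Phi_u(\alpha T)\le\frac{\alpha+1}{2\alpha}A_u(T)=(1-2\eta)A_u(T)\le b_u(T).$$

If $A_u(T)>C_u$, then $b_u(T)\ge C_{\min}/2$. When $\rho\le1$, Lemma 5(c) gives $\Phi_u(\alpha T)\le3B\le C_{\min}/2$. When $\rho>1$, note that $M=8\alpha\Delta B/(\alpha-1)$, so $\exp(5)\,nM\le HB$. Lemma 5(d) and (7) then give
$$\Phi_u(\alpha T)\le\alpha\Delta\frac B\rho(H\rho)^{\omega/\alpha}\le\frac{C_{\min}}2 .\qquad∎$$

*Proof of Theorem 1.* If $\alpha\ge\omega$ and $\rho>1$, the right side of (7) is at most
$$2\alpha\Delta HB=2400\,n\Delta^2B\,\frac{\alpha^2}{\alpha-1}.$$
For part 1, take $\alpha=\omega$, so that $\alpha^2/(\alpha-1)\le2\omega$. For part 2, take $\alpha=1+\delta$, so that $\alpha^2/(\alpha-1)\le4/\delta$. In both cases Lemma 6 applies to every input. ∎

## IV. Lower Bound for Layered Networks

We prove the lower bound in a form that lets the batteries grow with the rate. In this section and the next two, $G$ and $B$ are fixed in all limits $R\to\infty$. Implied constants do not depend on the algorithm.

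**Theorem 2.** Let $G$ be layered and $\gamma\ge0$. If $R\to\infty$ and $C_{\max}\le BR^{\gamma+o(1)}$, then
$$\mu^\star_R\ge1+\frac{\omega}{1+\gamma}-o(1).$$

We construct a random input and bound the performance of every algorithm on it. The gaps between arrivals follow a truncated Pareto law, a device familiar from lower bounds for online search [12].

Let $\psi(z)=z\ln(1+C_{\max}/z)$. By Jensen's inequality, a node that receives no energy during an interval of length $z$ sends at most $\psi(z)$ on any edge in that interval.

A *burst of size $b$* at node $u$, on an interval of length $\zeta$, consists of $\lceil\Delta\zeta\exp(b/\zeta)/C_u\rceil$ arrivals of amount $C_u$. They cut the interval into equal parts, with one arrival at the start of each part. A burst allows $u$ to sustain the rate $b/\zeta$ on all of its outgoing edges throughout the interval.

**The funnel.** Take a funnel $(S,D)$ of size $\omega$, and delete from $S$ the nodes that cannot reach the apex. Then extend $D$ along a path from the apex to a node $x$ of the last relay layer. The added nodes are not in $S$, because $G$ is acyclic. We obtain a funnel of size $\omega$ with apex $x$, all of whose nodes can reach $x$. As $G$ is layered, $(x,d)$ is the only edge from $S\cup D$ to $d$.

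Let $F$ be the set of the $\omega$ edges from $S$ to $D$. If $G$ is a single edge, take $S=\{s\}$, $D=\emptyset$ and $F=\{(s,d)\}$.

**The input.** Nodes outside $S\cup D$ receive no energy. Fix a spanning tree of $S$ directed away from $s$. For $u\in S$ at depth $j$ in this tree, set
$$N_u=\frac{R}{(4\Delta)^{j+1}},\qquad\ell_u=\frac{C_u}{\Delta}\exp(-2N_u),\qquad L_u=\frac{C_u}{\Delta}\exp(-N_u).$$
Give each $u\in S$ an independent renewal process that starts at time $0$. Its gaps $\Gamma\in[\ell_u,L_u]$ satisfy
$$\Pr(\Gamma>z)=\min\{1,\ell_u/z\}\qquad(0<z<L_u).$$
Thus $\mathbb E\,\Gamma=\ell_u(1+N_u)$. We call the interval between two consecutive renewals a *cycle*.

Let $z_u(t)$ be the larger of $\ell_u$ and the time since the last renewal of $u$. Define
$$h_u(t)=\ln\frac{C_u}{\Delta z_u(t)}-1\ \in\ [N_u-1,\,2N_u-1].$$
In this section, $T$ denotes the solution of
$$\sum_{(u,v)\in F}\int_0^Th_u(t)\,dt=B. \tag{8}$$
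It lies between two deterministic bounds of order $1/R$. Call the upper one $\bar T$. Whether $T>t$ is determined by the renewals up to time $t$.

Each $u\in S$ receives energy $C_u$ at each of its renewals before $T$. With $\zeta=R^{-2}$, each node of $D$ receives a burst of size $B$ on $[T,T+\zeta]$. There are no other arrivals.

**Lemma 7.** For large $R$, every such input has $B/R\le T_{\rm off}\le T+\zeta$.

*Proof.* Consider a cycle of $u\in S$, cut off at $T$, and let $\lambda$ be its length. Knowing $\lambda$, the node can sustain on all outgoing edges the rate
$$\ln\frac{C_u}{\Delta\max\{\lambda,\ell_u\}}\in[N_u,2N_u].$$
Over the cycle, this rate carries at least the integral of $h_u$. For $\lambda<\ell_u$ this is immediate. For $\lambda\ge\ell_u$ it follows from
$$\int_0^\lambda\Big(\ln\frac{C_u}{\Delta z}-1\Big)dz=\lambda\ln\frac{C_u}{\Delta\lambda}.$$

Use these rates on the edges of $F$, and let each tree edge $(u,v)$ carry the instantaneous total outflow of $v$. By induction from the leaves, that outflow is at most $2\Delta N_v\le N_u$, so the tree edge can carry it.

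By (8), at least $B$ nats cross $F$ by time $T$. Scale the rates down so that exactly $B$ do. During the bursts, move these data at constant rates to $x$ along a spanning tree of $D$ directed towards $x$, and from there to $d$. This shows $T_{\rm off}\le T+\zeta$.

For the other inequality, the average power available to $s$ on $[0,B/R]$ is at most $C_sR/B+\Delta\exp(2N_s)$. So in that time it sends at most
$$\Delta\frac BR\big(2N_s+O(\ln R)\big)=\frac B2+o(1)<B.\qquad∎$$

**Lemma 8.** For every online algorithm, with probability $1-o(1)$,
$$X:=\sum_{e\in F}\int_0^Tr_e\ \le\ B-(\omega-o(1))\,T\ln R .$$

*Proof.* For $u\in S$ put $y_u(t)=C_u/(N_uz_u(t))$. Then $y_u\ge1$, and $\ln y_u=h_u-\ln R+O(1)$. By (4) and (8),
$$X\le B-\omega T\big(\ln R-O(1)\big)+Z,\qquad Z=\sum_{u\in S}\int_0^T\frac{P_u}{y_u}\,dt. \tag{9}$$
We show that $\mathbb E Z=O(1/R)$.

Consider the $j$th cycle of $u$. Condition on the random choices of the algorithm, on all gaps of the other nodes, and on the first $j-1$ gaps of $u$. Let $p(z)$ be the total power of $u$ at time $z$ into the cycle, in the run where the $j$th gap equals $L_u$. Set $p$ to zero from that run's time $T$ onwards. No energy reaches $u$ inside the cycle, so $\int_0^{L_u}p\le C_u$.

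By causality, the run with any other gap $\Gamma$ agrees with this run until time $\Gamma$ into the cycle. The conditional expected contribution of the cycle to $Z$ is therefore
$$\frac{N_u}{C_u}\int_0^{L_u}p(z)\max\{z,\ell_u\}\Pr(\Gamma>z)\,dz\ \le\ N_u\ell_u\ \le\ \mathbb E\,\Gamma .$$

Only cycles that start before $\bar T$ contribute, and the start of a cycle is independent of its length. So the expected contribution of $u$ is at most the expected total length of these cycles. That length is at most $\bar T+L_u=O(1/R)$.

By Markov's inequality, $Z\le\sqrt{\ln R}/R$ with probability $1-o(1)$. Since $T=\Theta(1/R)$, the lemma follows from (9). ∎

*Proof of Theorem 2.* Fix $0<c<\omega/(1+\gamma)$. Consider the timed cut on $[0,T+\zeta+cT]$ that equals $V\setminus(D\cup\{d\})$ until $T+\zeta$, and $V\setminus\{d\}$ afterwards.

In the first period, the only cut edges whose tails ever have energy are those of $F$. In the second period, the only such edge is the one from $S\cup D$ to $d$. Nodes of $S$ receive nothing after $T$, and no node receives anything after $T+\zeta$. So the capacity is at most
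$$X+\omega\psi(\zeta)+\psi(cT).$$
Here $\psi(\zeta)=o(T)$ and $\psi(cT)\le c(1+\gamma+o(1))T\ln R$. By Lemma 8, the capacity is below $B$ with probability $1-o(1)$.

On that event, Lemma 7 gives $T_{\mathcal A}\ge(1+c)T\ge(1+c-o(1))T_{\rm off}$. Averaging over the random input, some fixed input satisfies $\mathbb E[T_{\mathcal A}]\ge(1+c-o(1))T_{\rm off}$. By Lemma 7 it has $B/T_{\rm off}\le R$. Finally, let $c$ approach $\omega/(1+\gamma)$. ∎

We can now state the main result.

**Theorem 3.** Let $G$ be layered, with arbitrary finite batteries. Then $\mu^\star\ge1+\omega$. Moreover:

1. If $\omega\ge2$ and $C_{\min}\ge10^4\,\omega n\Delta^2B$, then $\mu^\star=1+\omega$, and HedgedLazy is an optimal online algorithm.
2. If $\omega=1$, $0<\delta\le1$ and $C_{\min}\ge10^4\,n\Delta^2B/\delta$, then $2\le\mu^\star\le2+\delta$.

*Proof.* Fixed batteries satisfy the hypothesis of Theorem 2 with $\gamma=0$, and $\mu^\star\ge\mu^\star_R$ for every $R$. The upper bounds are Theorem 1. ∎

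For instance, the running example of [1] has optimal ratio $2$ with infinite batteries, and exactly $3$ with all sufficiently large finite ones.

**Remark 2.** Layering was used only to ensure that no in-neighbor of $d$ has a path to another in-neighbor of $d$. Theorems 2, 3 and 5 hold for every DAG with this property, in particular for every DAG in which $d$ has a single incoming edge. The conversion of a general DAG to a layered one in [1] adds nodes of unlimited power, so it does not extend these theorems to all DAGs.

## V. Required Battery Size

We first find the battery size at which the ratio becomes finite. The negative half of the next theorem is a precise form of the argument sketched in [6].

**Theorem 4.** Let $G$ be any DAG.

1. If $C_s\le B$, then $\mu^\star=\infty$.
2. If $C_{\min}\ge(1+\varepsilon)B$ with $0<\varepsilon\le1$, then $\mu^\star=O\big(\frac{\omega}{\varepsilon}\ln\frac n\varepsilon\big)$, with an absolute constant.

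In particular, with equal batteries $C$, the optimal ratio is finite if and only if $C>B$.

*Proof.* For part 1, give the source energy $C_s$ at time $0$, and consider what the algorithm does if nothing else arrives.

Suppose that it spends energy with positive probability. Since $\ln(1+P)<P$ for $P>0$, there are $t_1$ and $\nu>0$ such that, with positive probability, the energy spent by time $t_1$ exceeds the nats sent by at least $\nu$. After $t_1$, bring the total energy of the source up to $B+\nu/2$. With positive probability the source then never sends $B$ nats.

Suppose instead that it almost surely spends nothing. Give it a second arrival of $C_s$, which overflows entirely, and then bring its total up to $B+C_s$. It can use at most $B$ units of energy, so at every finite time it has sent less than $B$ nats.

In both cases the total energy exceeds $B$. Supply it in installments of at most $C_s$, spaced far enough apart that an offline schedule can send $B$ nats over one edge. Afterwards, supply the relays of one path in the same way, one after another. Then $T_{\rm off}$ is finite. The constant timed cut $\{s\}$ shows that $T_{\mathcal A}=\infty$ with positive probability.

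For part 2, run HedgedLazy with $K=(1+\varepsilon)B$ and $\eta=\varepsilon/8$, so that $M=16\Delta B/\varepsilon$. By Lemma 2, every active node has
$$b_u(T)\ge(1-\varepsilon/4)(1+\varepsilon)B\ge(1+\varepsilon/2)B .$$
By Lemma 5(a), dormant nodes can afford any $\tau\ge T$. Let $\rho=B/T$ and $\rho_0=10^4\omega^2n\Delta^3/\varepsilon$.

If $\rho\ge\rho_0$, then $\tau=2\omega T$ is feasible, since Lemma 5(d) gives
$$\Phi_u(2\omega T)\le2\omega\Delta\frac B\rho\Big(\frac{16\exp(5)\,n\Delta\rho}{\varepsilon}\Big)^{1/2}\le B .$$

If $\rho<\rho_0$, then $\tau=3\Lambda/\varepsilon$ is feasible, by Lemma 5(c) and the inequality $\exp(\varepsilon/3)\le1+\varepsilon/2$. In this case
$$\frac\tau T\le\frac{3\omega}\varepsilon\Big(5+\ln\frac{16n\Delta\rho_0}{\varepsilon}\Big)=O\Big(\frac\omega\varepsilon\ln\frac n\varepsilon\Big).$$
Lemma 4 completes the proof. ∎

The inputs of Section IV have unbounded rates. When the rate is bounded, large batteries do behave like infinite ones, and the next theorem describes the transition.

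**Theorem 5.** Let $G$ be layered with $\omega\ge2$, and let $0<\gamma\le\omega-1$. If all batteries have size $BR^\gamma$, then
$$\lim_{R\to\infty}\mu^\star_R=1+\frac{\omega}{1+\gamma}.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, fix $\alpha>\omega/(1+\gamma)$. Then $\alpha>1$ and $\omega/\alpha-1<\gamma$. So for large $R$ we have $C_{\min}\ge6B$, and (7) holds for all $1<\rho\le R$. Lemma 6 gives $\mu_R^\star\le1+\alpha$. ∎

Thus batteries of size $BR^{\omega-1}$ give the ratio $2+o(1)$, and no smaller exponent does.

## VI. Necessity of Coding at the Relays

By Remark 1, routing is optimal offline. It also achieves the ratio $2$ online when batteries are infinite [1]. With finite batteries it fails, even if relays may duplicate data.

Call an algorithm *forwarding-only* if its relays store, copy and forward symbols but never combine them. The source may generate any number of distinct coded symbols. The algorithm finishes when $d$ holds $B$ nats of distinct symbols. This class includes the routing algorithms of [1].

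Let $G_0$ have the edges $s\to u$, $u\to v_i$ and $v_i\to d$, for $i=1,2,3$. It is layered and has $\omega=1$, so by Theorem 3 its optimal ratio with coding and large batteries is close to $2$. The proof below uses the counting argument for combination networks [13], with the unknown future taking the place of the multiple receivers.

**Theorem 6.** On $G_0$, let $R\to\infty$ with $\ln C_{\max}\le o(R)$. The best ratio of a forwarding-only online algorithm, randomized or not, on inputs with $B/T_{\rm off}\le R$ tends to infinity. In particular, with any fixed finite batteries, every such algorithm has an infinite competitive ratio.

*Proof.* Let $\zeta=B/R$. The input consists of

- a burst of size $B$ at $s$ on $[0,\zeta]$;
- a burst of size $B/2$ at $u$ on $[\zeta,2\zeta]$;
- bursts of size $B/2$ on $[2\zeta,3\zeta]$ at a uniformly random pair of the nodes $v_i$.

An offline schedule sends half of the message through each chosen node. So $2\zeta\le T_{\rm off}\le3\zeta$.

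The assumption on $C_{\max}$ gives $\psi(c\zeta)=o(1)$ for every fixed $c$. During a burst of size $b$, a node with no earlier energy can send on one edge at most
$$\zeta\ln\big(1+\Delta\exp(b/\zeta)+C_{\max}/\zeta\big)\le b+\zeta\ln(2\Delta)+\psi(\zeta)=b+o(1).$$
Let $U$ and $U_i\subseteq U$ be the sets of symbols held at time $2\zeta$ by $u$ and $v_i$, with sizes measured in nats. Then $|U|\le B+o(1)$ and $|U_i|\le B/2+o(1)$. These sets do not depend on the chosen pair.

A symbol held by exactly $j$ of the $v_i$ is held by a random pair with probability $0,\frac23,1,1$ for $j=0,1,2,3$. This is always at most $(1+j)/3$. So the average of $|U_i\cup U_{i'}|$ over the three pairs is at most
$$\frac{|U|+|U_1|+|U_2|+|U_3|}{3}\le\frac{5B}6+o(1).$$
With probability at least $1/3$, the chosen pair holds no more than this average.

Fix $c>3$. Between times $2\zeta$ and $c\zeta$, the pair receives at most $2\psi(c\zeta)=o(1)$ more from $u$. The third node never has energy. Hence, for large $R$, we have $T_{\mathcal A}\ge c\zeta$ with probability at least $1/3$. The ratio is then at least $c/9$ on one of the three inputs, and $c$ is arbitrary. ∎

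**Remark 3.** Exponential batteries are also sufficient for routing. Suppose $C_{\min}\ge B\exp(R)$ and $B/T_{\rm off}\le R$. Stay silent until $T=T_{\rm off}$, and then route the flow $g$ at constant rates during $[T,2T]$. As in Lemma 5, node $u$ needs energy at most $\min\{A_u(T),B\exp(R)\}$, and it has stored $\min\{A_u(T),C_u\}$. This gives the ratio $2$ on every DAG.

## VII. Conclusions

We have shown that delay minimization with finite batteries and arbitrary energy arrivals has a bounded competitive ratio on every DAG, provided that relays may code and each battery holds more than the minimum energy of the message. On layered networks with large finite batteries, the optimal ratio is $1+\omega$, exactly when $\omega\ge2$ and in the large-battery limit when $\omega=1$. Both the dependence on topology and the need for coding are absent from the infinite-battery model.

Three questions remain open. We have not determined the exact ratio for DAGs outside the class of Remark 2, where we prove $1+\omega$ only as an upper bound (with an extra $\delta$ if $\omega=1$). We have not determined it for batteries only slightly larger than $B$. Finally, for $\omega=1$ we do not know whether the value $2$ is attained with finite batteries.
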